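# Optimal Conversions of Relative Instantaneous Loss Bounds

Claude

*Autonomous unpublished manuscript*

The relative loss of a hypothesis is its expected loss on a new example minus that of the best comparator. If the learner may predict outside the comparison class, this difference can be negative, and a bound on its mean need not hold for a typical sample. We determine how many examples it costs to convert such a bound into one that holds with high probability. More generally, suppose that for every distribution $O(\epsilon^{-a})$ examples give relative loss at most $\epsilon$ with probability $\Omega(\epsilon^u)$. For bounded exp-concave losses we obtain confidence $1-\exp(-\epsilon^{-v})$ from $\tilde O(\epsilon^{-\beta})$ examples, where
$$\beta=\max\Big\{a+\frac{u+v}{k},\ a+1-\frac{a+1-v}{k-1}\Big\},\qquad k=\lceil a+u+1\rceil .$$
This holds for all $a\ge1$, $u>0$, and $0\le v<\beta-a$. For all these parameters we prove a matching lower bound, which applies to every algorithm. Expected loss bounds of order $T^{-1/a}$ are the case $u=1$. Thus the optimal conversion has infinitely many linear phases, and no such rate converts without loss.

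*Contents.* 0. Introduction. 1. Notation and preliminaries. 2. Small witnesses. 3. Removing small witnesses. 4. The conversion. 5. Lower bounds. 6. Conclusion. Appendices A and B.

## 0. INTRODUCTION

Suppose a learner receives $T$ independent examples from an unknown distribution and forms a *hypothesis*. The hypothesis is charged for its prediction on a further example, and we subtract the charge of the best function in a *comparison class*. One can ask that this *relative loss* be small on average over the sample, or that it be small for nearly every sample.

Forster and Warmuth [8] proved bounds of the first kind, of order $1/T$, for linear regression and density estimation. They recalled that in noise-free classification such a bound yields accuracy $\epsilon$ and confidence $1-\delta$ from $O(\frac1\epsilon\log\frac1\delta)$ examples [10]. They asked for corresponding conversions with other losses and with noise.

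The difficulty is that a hypothesis can be better than every comparator. A rare sample on which the learner does very well can then pay for all the samples on which it does poorly. This happens for progressive mixture rules (Audibert [4]) and for the regression algorithm of [8] (Mourtada, Vaškevičius, and Zhivotovskiy [16]). It has also invalidated a confidence argument for logistic regression, as Mourtada and Gaïffas [15] observed. These results concern particular algorithms. We ask what the existence of an expected loss bound implies about the learning problem itself.

We answer this for all polynomial rates, and for learners that succeed with any polynomially small probability. Suppose that $O(\epsilon^{-a})$ examples give accuracy $\epsilon$ with probability $\Omega(\epsilon^u)$, and that we want $\ln(1/\delta)=\epsilon^{-v}$. Put
$$k=\lceil a+u+1\rceil,\qquad \beta=\max\Big\{a+\frac{u+v}{k},\ a+1-\frac{a+1-v}{k-1}\Big\}.\tag{1}$$
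Throughout the paper we assume
$$a\ge1,\qquad u>0,\qquad 0\le v<\max\Big\{\frac{u}{k-1},\ 1-\frac a{k-2}\Big\}.\tag{2}$$
The upper bound on $v$ is equivalent to $a+v<\beta$, and it implies $v<1$ and $\beta<a+1$. We show that $\epsilon^{-\beta}$ examples suffice, up to logarithmic factors (Theorem 4.1). We also show that they are necessary for some comparison class under the square loss (Theorem 5.1).

The integer $k$ has a simple meaning. A learner may owe its success to a coincidence among a few examples. If fewer than $k$ examples are involved and the coincidence is rare, then the distribution can be modified so that it never occurs. The learner must succeed on the modified distribution as well. Hence it can depend only on larger coincidences, and these become likely quickly as the sample grows.

Section 1 fixes notation. Section 2 reduces the success of a learner to the presence of small sets of examples. It builds on the fragmentation method of Alweiss, Lovett, Wu, and Zhang [2] and the minimal fragments of Park and Pham [17]. Section 3 constructs the modified distribution, and Section 4 combines these tools. The lower bounds are in Section 5, and Section 6 lists what remains open.

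## 1. NOTATION AND PRELIMINARIES

Examples are pairs $z=(x,y)\in\mathcal X\times\mathcal Y$, and predictions lie in an interval $\hat{\mathcal Y}$. The loss $L(y,\hat y)$ takes values in $[0,1]$. It is *$\alpha$-exp-concave* for a fixed $\alpha>0$, meaning that its derivatives in $\hat y$ satisfy $\alpha(L')^2\le L''$. After scaling, the square loss on bounded intervals has these properties. All functions and families of sets are assumed measurable.

A hypothesis is a function $h:\mathcal X\to\hat{\mathcal Y}$, and the comparison class $\mathcal C$ is a set of such functions. Write $R_D(h)=\mathrm E_{(x,y)\sim D}L(y,h(x))$. The relative loss of $h$ is
$$R_D(h)-\inf_{c\in\mathcal C}R_D(c).$$
Its mean over the sample is the relative expected instantaneous loss of [8]. Algorithms may be randomized.

An *$(a,u)$-learner* is given a sufficiently small $\epsilon$ and uses $O(\epsilon^{-a})$ examples. For every $D$, its hypothesis has relative loss at most $\epsilon$ with probability $\Omega(\epsilon^u)$. Constants never depend on $D$ or $\epsilon$, and $\tilde O$ also hides a fixed power of $\ln(1/\epsilon)$.

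A random variable that is at least $-1$ and has mean at most $\epsilon/2$ is at most $\epsilon$ with probability at least $\epsilon/4$. Therefore a relative expected instantaneous loss bound of $O(T^{-1/a})$ gives an $(a,1)$-learner.

Apart from standard tail inequalities, we use one earlier result.

**THEOREM 1.1** (van der Hoeven, Zhivotovskiy, and Cesa-Bianchi [11, Theorem 1 and Proposition 1]). *Given hypotheses $h_1,\dots,h_n$ and $t$ fresh examples, one can form a hypothesis $h$ such that, with probability at least $1-\delta$,*
$$R_D(h)\le\min_iR_D(h_i)+\frac{(2/\alpha)\ln n+8\max\{1,1/\alpha\}\ln(1/\delta)}{t}.$$

In Sections 2–4 each example carries an independent uniform tag from $[0,1]$, which the loss and the given learner ignore. Examples are then almost surely distinct, so samples can be treated as sets. We write $W_I$ for the examples of a sample $W$ at the positions in $I$. For a family $\mathcal F$ of finite sets, $D^j(\mathcal F)$ is the probability that a sample of size $j$ belongs to $\mathcal F$.

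Fix a sample size $m$. For two families define
$$\operatorname{err}(\mathcal F,\mathcal U)=\Pr_{S\sim D^m}\big(\text{some }U\subseteq S\text{ belongs to }\mathcal U\text{ and contains no member of }\mathcal F\big).$$
If this is small, we think of the members of $\mathcal F$ as *witnesses* for $\mathcal U$. Enlarging $\mathcal F$ cannot increase the error, and
$$\operatorname{err}(\mathcal F',\mathcal U)\le\operatorname{err}(\mathcal F',\mathcal F)+\operatorname{err}(\mathcal F,\mathcal U).\tag{3}$$

A set $K$ *completes* $W$ if $K\cup W$ contains a member of $\mathcal F$. If no proper subset of $K$ does so, then $K$ is a *minimal completion*. In that case
$$\text{every member of }\mathcal F\text{ contained in }K\cup W\text{ contains }K.\tag{4}$$

## 2. SMALL WITNESSES

Our conversion will try subsets of its sample. It cannot try all subsets of size $m$, because choosing among the results by Theorem 1.1 would cost at least order $m/\epsilon$ examples. The first lemma shows that a much shorter list suffices, provided a small set may be added.

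**LEMMA 2.1.** *For each integer $r\ge0$ there is a constant $C_r$ with the following property. Let $\Lambda\ge1$, $n\le m\le T$, and $(e^2m/T)^r\,n<1$. There is a random collection $\mathcal I$ of at most $e^{C_r\Lambda}$ subsets of $\{1,\dots,rT\}$, whose law depends only on these parameters. For every $D$, every family $\mathcal U$ of $n$-sets, and independent $U\sim D^n$ and $W\sim D^{rT}$, the following holds with probability at least $1-e^{-\Lambda}$. If $U\in\mathcal U$, then*
$$K\cup W_I\in\mathcal U\quad\text{for some }I\in\mathcal I\text{ and some }K\subseteq U\text{ with }|K|\le C_r\Lambda .$$

*Proof.* We use induction on $r$. If $r=0$, then $n=0$, and we take $\mathcal I=\{\emptyset\}$ and $C_0=0$.

For $r\ge1$ put $\Lambda'=\Lambda+2$. Consider the $n$ positions of $U$ together with the first $T$ positions of $W$. Draw $\lfloor e^{\Lambda'}\rfloor$ independent uniform $n$-subsets of these positions. Write the $i$th resulting set of examples as $U_{J_i}\cup W_{I_i}$.

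Given the unordered set of the $n+T$ examples, these sets and $U$ are exchangeable. So the probability that $U$ is the only one of them in $\mathcal U$ is at most $e^{-\Lambda'}$.

Let $s$ be the least integer exceeding $\max\{e^2nm/T,\,2\Lambda'\}$. Then
$$\Pr(|J_i|\ge s)\le\binom ns\Big(\frac mT\Big)^s\le e^{-s}\le e^{-2\Lambda'}.$$
Thus every $J_i$ has fewer than $s$ elements, except with probability $e^{-\Lambda'}$.

If $|J_i|\le2\Lambda'$, put $I_i$ into $\mathcal I$. The choice $K=U_{J_i}$ is then available.

If $2\Lambda'<|J_i|\le e^2nm/T$, condition on the chosen positions and on the first $T$ entries of $W$. The set $U_{J_i}$ is still an i.i.d. sample. Apply the induction hypothesis to it, with parameter $2\Lambda'$, the family $\{V:V\cup W_{I_i}\in\mathcal U\}$, and the remaining entries of $W$. For each index set $I$ obtained in this way, put $I_i\cup I$ into $\mathcal I$. The probability that any of these applications fails is at most $e^{\Lambda'}e^{-2\Lambda'}$.

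The total failure probability is at most $3e^{-\Lambda'}\le e^{-\Lambda}$. Since $\Lambda'\le3\Lambda$, we can take $C_r=6C_{r-1}+6$. ∎

The sets $K$ are small enough for exhaustive search. Next we shrink them further. The argument is that of Park and Pham [17], written for samples of fixed size.

**LEMMA 2.2.** *Let $g,\ell\ge1$ be integers, and let the members of $\mathcal F$ have at most $2^g\ell$ elements. For $W\sim D^{16gm}$, let $\mathcal F'$ consist of the sets of at most $\ell$ elements that complete $W$. Then $\mathrm E\operatorname{err}(\mathcal F',\mathcal F)\le2\cdot4^{-\ell}$.*

*Proof.* First let $g=1$. If a member of $\mathcal F$ inside $S$ contains no member of $\mathcal F'$, then $S$ contains a minimal completion of some size $j>\ell$.

Let $K\sim D^j$ and condition on the set $K\cup W$. By (4), at most $\binom{2\ell}j$ of its $j$-subsets are minimal completions of their complements. Hence
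$$\mathrm E\operatorname{err}(\mathcal F',\mathcal F)\le\sum_{j>\ell}\binom mj\binom{2\ell}j\Big/\binom{16m+j}j\le\sum_{j>\ell}\binom{2\ell}j16^{-j}\le4^{-\ell}.$$

For general $g$, split $W$ into $g$ blocks and halve the size bound with each block. The final family is contained in $\mathcal F'$. By (3) the expected error is at most $\sum_{i\ge0}4^{-2^i\ell}\le2\cdot4^{-\ell}$. ∎

The last lemma describes a family of small sets that a large sample can avoid. Its proof is a discrete form of the Margulis–Russo formula. Related comparisons between avoidance probabilities and covers appear in Campos and Samotij [5].

**LEMMA 2.3.** *Let the members of $\mathcal F$ have at most $\ell$ elements, and let $T\ge8\ell$. Suppose that a sample of size $T$ contains no member of $\mathcal F$ with probability at least $e^{-\Lambda}$. Then there is a family $\mathcal K$ of nonempty sets such that every member of $\mathcal F$ contains a member of $\mathcal K$, and*
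$$D^j(\mathcal K)\le2\ell\Lambda\,(2\ell/T)^j\qquad\text{for all }j\ge1 .$$

*Proof.* Call a sample *free* if it contains no member of $\mathcal F$. Let $f(t)$ be the probability that a sample of size $t$ is free. The range $[T/2,T]$ contains at least $T/(4\ell)$ consecutive integer intervals of length $\ell$. So some $t\ge T/2$ satisfies
$$1-\frac{f(t+\ell)}{f(t)}\le\ln\frac{f(t)}{f(t+\ell)}\le\frac{4\ell\Lambda}T .$$
For a free sample $W$ of size $t$, let $\mathcal K(W)$ be its family of minimal completions. These are nonempty and have at most $\ell$ elements. Every member of $\mathcal F$ contains one.

Let $j\le\ell$ and draw $t+j$ examples. Suppose that the last $j$ minimally complete the first $t$. Then the first $t+j-1$ examples are free and the whole sample is not. This event has probability $f(t+j-1)-f(t+j)$.

Condition on the last example and on the unordered set of the others, and fix a member of $\mathcal F$ in the sample. By (4), it must contain the examples at positions $t+1,\dots,t+j-1$. This has conditional probability at most $(\ell/t)^{j-1}$. Therefore
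$$\mathrm E\big(D^j(\mathcal K(W))\mid W\text{ free}\big)\le\frac{4\ell\Lambda}T\Big(\frac{2\ell}T\Big)^{j-1}=2\Lambda\Big(\frac{2\ell}T\Big)^j .$$
Hence some free $W$ satisfies $\sum_{j=1}^{\ell}(T/2\ell)^jD^j(\mathcal K(W))\le2\ell\Lambda$. ∎

## 3. REMOVING SMALL WITNESSES

We now use the fact that the learner works for every distribution. Let $Q$ be an $(a,u)$-learner run at accuracy $\epsilon$. We may assume that its sample size satisfies $m=\Theta(\epsilon^{-a})$ and $m\ge1/\epsilon$. Let $p=\Theta(\epsilon^u)$ be a lower bound on its success probability. We may also assume that $Q$ first permutes its input at random. Put
$$N=\Big\lceil\frac m\epsilon\ln^3\frac1\epsilon\Big\rceil,\qquad B=2\Big\lceil\epsilon m\ln\frac{32}p\Big\rceil .$$

Fix $D$ and a comparator $c$ of relative loss at most $\epsilon$. A hypothesis $h$ is *good* if $R_D(h)\le R_D(c)+2\epsilon$. A set of between $m-B$ and $m$ examples is *useful* if repeating some of its elements gives an input of length $m$ on which $Q$ returns a good hypothesis with probability at least $p/8$. Let $\mathcal U$ be the family of useful sets.

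**THEOREM 3.1.** *Let $\epsilon$ be sufficiently small, and let $\mathcal K$ be a family of nonempty sets with*
$$D^1(\mathcal K)\le\frac1{8m},\qquad\sum_{j\ge2}(2N)^jD^j(\mathcal K)\le N.\tag{5}$$
*Then $\operatorname{err}(\mathcal K,\mathcal U)\ge p/8$.*

The proof uses a random version of the weight shifting of Motzkin and Straus [14]. The coupling of samples is in the spirit of the look-down construction of Donnelly and Kurtz [6].

*Proof.* Let $D'$ be $D$ conditioned on $\{z\}\notin\mathcal K$. The density of $(D')^m$ with respect to $D^m$ is at most 2. Draw $\zeta_1,\dots,\zeta_N$ independently from $D'$, and give each index $b$ the count $n_b=1$. Call a set of indices *forbidden* if its examples form a member of $\mathcal K$.

*The modified distribution.* While some forbidden set has all its counts positive, choose two of its indices $b,b'$ by a fixed rule and *merge* them. A merge repeatedly moves one unit between $n_b$ and $n_{b'}$, in a direction given by a fair coin, until one count is zero. The walk takes $n_bn_{b'}$ steps on average, and $b$ wins with probability $n_b/(n_b+n_{b'})$.

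The process stops after at most $N-1$ merges. Let $\mu$ give mass $n_b/N$ to $\zeta_b$, using the final counts. The support of $\mu$ contains no member of $\mathcal K$.

Let $F$ be the sum, over all forbidden sets, of the product of their counts. Initially $\mathrm EF\le N$ by (5). As a function of the two counts being merged, $F$ is an affine function plus $n_bn_{b'}$ times a coefficient that is at least 1. A merge preserves the expectation of the affine part and makes the product zero. So the sum $X$ of the products $n_bn_{b'}$ over all merges satisfies $\mathrm EX\le N$.

The total number $\tau$ of steps has mean $\mathrm EX$, and at the end $\sum_bn_b^2=N+2X$. By Markov's inequality, the event
$$\Omega=\Big\{\tau+\sum_bn_b^2\le8N\Big\}$$
has probability at least $1/2$.

*A sample from $\mu$.* Before the first merge, draw independent uniform indices $b_1,\dots,b_m$. Suppose that $b,b'$ are to be merged. If neither occurs in this sequence, run the walk with fresh coins. Otherwise let the one that occurs first win, draw the walk conditioned on this outcome, and replace the loser by the winner throughout the sequence.

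We claim that, given the $\zeta$'s and the walks so far, the $b_i$ are i.i.d. with law $(n_b/N)$. Assume this before a merge, and condition also on the sequence with $b$ and $b'$ identified. If the identified symbol occurs, its first occurrence is $b$ with probability $n_b/(n_b+n_{b'})$. Thus the walk has its proper law and is independent of the identified sequence. This proves the claim. In particular, the final sequence $S=(\zeta_{b_1},\dots,\zeta_{b_m})$ is conditionally a sample from $\mu^m$.

Define a second sample $S^\circ$ from the initial indices. Its $i$th entry is $\zeta_{b_i}$ if $b_i$ did not occur earlier, and a fresh draw from $D'$ otherwise. Then $S^\circ\sim(D')^m$.

Call position $i$ a *repeat* if its final index also occurs at an earlier position. Equal indices stay equal, and an index changes only by becoming equal to an earlier one. So $S$ agrees with $S^\circ$ outside the repeats.

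*Comparing $\mu$ with $D$.* Let $h=Q(S)$ and put
$$\phi(x,y)=L(y,h(x))-L(y,c(x)),\qquad\psi=\phi-\mathrm E_{D'}\phi .$$
Let $\sigma$ be the $\mu$-mass of the examples in $S$. Call an index *unseen* if it is not among the initial $b_i$. Let $\Delta$ be the sum of $\psi(\zeta_b)$ over the unseen $b$, plus the changes of $\sum_bn_b\psi(\zeta_b)$ during the first $8N$ steps of walks between two unseen indices.

Apart from those walks, the unseen part of this sum changes only when an unseen index is absorbed by a sampled one. The total count absorbed is at most $N\sigma$, and the final count of the sampled indices is $N\sigma$. Since $|\psi|\le2$, on $\Omega$ we have
$$|\mathrm E_\mu\psi|\le|\Delta|/N+4\sigma.\tag{6}$$

Appendix A shows that each of the following events, intersected with $\Omega$, has probability at most $p/32$:

1. There are more than $B$ repeats.
2. $\sigma>\epsilon/16$.
3. There are at most $B$ repeats and $|\Delta|>\epsilon N/2$.

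By the guarantee of $Q$ for the distribution $\mu$, with probability at least $p/2$ both $\Omega$ and $\mathrm E_\mu\phi\le\epsilon$ hold. Moreover $|\mathrm E_D\phi-\mathrm E_{D'}\phi|\le1/(4m)\le\epsilon/4$. So outside the three events, (6) gives $\mathrm E_D\phi\le2\epsilon$, and $h$ is good.

Inputs on which $Q$ returns a good hypothesis with probability below $p/8$ account for probability at most $p/8$. Hence the distinct examples of $S$ form a useful set with probability at least $p/2-3p/32-p/8\ge p/4$. This set lies in $S^\circ$ and contains no member of $\mathcal K$. Passing from $(D')^m$ to $D^m$ loses at most a factor of 2. ∎

## 4. THE CONVERSION

### 4.1. Known Results

If the relative loss cannot be negative, Markov's inequality gives constant confidence, and repetition raises it (see [9, 10] and Mehta [13]). This covers the Bregman divergences of [8, Section 5].

For an arbitrary $(a,u)$-learner, repetition on disjoint samples uses $\epsilon^{-a-u-v}$ examples. For an expected loss bound and constant confidence this is $\epsilon^{-a-1}$.

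Better conversions are known under stronger assumptions, such as an on-line bound for a shifted loss [11] or a leave-one-out bound on every sample [1, 7]. However, the general reduction to a leave-one-out bound in [3] again loses a factor $1/\epsilon$. Figure 1 compares this loss with the optimal one.

| Expected loss bound | $k$ | Examples used by repetition | Necessary and sufficient |
|---|---|---|---|
| $T^{-1}$ | 3 | $\epsilon^{-2}$ | $\epsilon^{-4/3}$ |
| $T^{-4/5}$ | 4 | $\epsilon^{-9/4}$ | $\epsilon^{-3/2}$ |
| $T^{-2/3}$ | 4 | $\epsilon^{-5/2}$ | $\epsilon^{-7/4}$ |
| $T^{-1/2}$ | 4 | $\epsilon^{-3}$ | $\epsilon^{-9/4}$ |
| $T^{-1/a}$, $a$ an integer | $a+2$ | $\epsilon^{-a-1}$ | $\epsilon^{-a-1/(a+2)}$ |

**FIG. 1.** Worst-case sample sizes for accuracy $\epsilon$ and constant confidence, up to logarithmic factors.

### 4.2. New Algorithm and Proof

**THEOREM 4.1.** *Assume (2), and let the loss be bounded and exp-concave. Any $(a,u)$-learner can be converted into an algorithm that uses $\tilde O(\epsilon^{-\beta})$ examples and, for every $D$, has relative loss at most $\epsilon$ with probability at least $1-\exp(-\epsilon^{-v})$. The conversion uses the learner as a black box and does not need to know the comparison class.*

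*Proof.* It suffices to reach relative loss $4\epsilon$. Keep the notation of Section 3 and put
$$\lambda=\epsilon^{-v},\qquad\delta=e^{-\lambda},\qquad T=\lceil\epsilon^{-\beta}\ln^C(1/\epsilon)\rceil,$$
$$\Lambda=\lambda+(B+1)\ln m+\ln(160/p),\qquad\ell=\lceil\ln(128/p)\rceil,$$
where $C$ is a sufficiently large constant. Since $m/T=O(\epsilon^{u/k})$, there is a constant $r$ with $(e^2m/T)^rm<1$. Let $g=\lceil\log_2(C_r\Lambda)\rceil$.

The algorithm is as follows.

1. Draw $W^1$ of size $rT$. Let $\mathcal I$ be the union of the collections of Lemma 2.1 for $n=m-B,\dots,m$.
2. Draw $W^2$, consisting of $\lceil\log_2(5/\delta)\rceil$ blocks of size $16gm$, and $W^3$ of size $T$.
3. Form every set $K\cup W^1_I$ of size between $m-B$ and $m$, where $I\in\mathcal I$, $K\subseteq W^2\cup W^3$, and $|K|\le C_r\Lambda$. Pad it to length $m$ by repetitions in every possible way. Run $Q$ on each resulting input $\lceil(8/p)\ln(5/\delta)\rceil$ times.
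4. Apply Theorem 1.1 to the hypotheses obtained, with accuracy $\epsilon$ and failure probability $\delta/5$.

The logarithm of the number of hypotheses is $\tilde O(\epsilon m+\lambda)$. So Step 4 needs $\tilde O(m+\lambda/\epsilon)$ examples, and $W^2$ has size $\tilde O(m\lambda)$. Since $1+v\le a+v<\beta$, the total is $\tilde O(\epsilon^{-\beta})$.

Let $\mathcal F_1$ consist of the sets $K$ with $|K|\le C_r\Lambda$ such that $K\cup W^1_I$ is useful for some $I\in\mathcal I$. A sample of size $m$ has at most $m^{B+1}$ subsets of size at least $m-B$. Thus Lemma 2.1 gives
$$\mathrm E\operatorname{err}(\mathcal F_1,\mathcal U)\le m^{B+1}e^{-\Lambda}=\delta p/160 .$$
So $\operatorname{err}(\mathcal F_1,\mathcal U)\le p/32$, except with probability $\delta/5$.

Let $\mathcal F_2$ consist of the sets of size at most $\ell$ that complete $W^2$ with respect to $\mathcal F_1$. By Lemma 2.2 and Markov's inequality, each block of $W^2$ alone gives error at most $p/32$ with probability at least $1/2$. So $\operatorname{err}(\mathcal F_2,\mathcal F_1)\le p/32$, except with probability $\delta/5$.

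Fix $\mathcal I$, $W^1$, and $W^2$ for which both bounds hold. We claim that $W^3$ contains a member of $\mathcal F_2$, except with probability $\delta/5$. Suppose not. Since $\delta/5\ge e^{-3\lambda}$, Lemma 2.3 gives a family $\mathcal K$ with
$$D^j(\mathcal K)\le6\ell\lambda(2\ell/T)^j .$$
Let $\mathcal K'$ consist of its members with fewer than $k$ elements. By (1) and (2),
$$a+v<\beta,\qquad v+(k-1)(a+1-\beta)\le a+1,\qquad k(\beta-a)\ge u+v .$$
For large $C$ and small $\epsilon$ we have $N\ge T$, and these three inequalities give, respectively,
$$\frac{12\ell^2\lambda}T\le\frac1{8m},\qquad\sum_{j=2}^{k-1}6\ell\lambda\Big(\frac{4\ell N}T\Big)^j\le N,\qquad\sum_{j\ge k}6\ell\lambda\Big(\frac{2\ell m}T\Big)^j\le\frac p{32}.$$
The first two show that $\mathcal K'$ satisfies (5). The third bounds the probability that a sample of size $m$ contains a member of $\mathcal K\setminus\mathcal K'$, so $\operatorname{err}(\mathcal K',\mathcal F_2)\le p/32$. By (3), $\operatorname{err}(\mathcal K',\mathcal U)\le3p/32$. This contradicts Theorem 3.1 and proves the claim.

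If $W^3$ contains a member of $\mathcal F_2$, then $W^2\cup W^3$ contains a member of $\mathcal F_1$. Step 3 then tries a useful set and obtains a good hypothesis, except with probability $\delta/5$. A good hypothesis has relative loss at most $3\epsilon$, and Step 4 adds at most $\epsilon$. The five failure probabilities sum to $\delta$. ∎

## 5. LOWER BOUNDS

In this section the outcomes are $\pm1$, predictions lie in $[-3,3]$, and $L(y,\hat y)=(y-\hat y)^2$. Dividing the loss by 16 gives the setting of Section 1.

**THEOREM 5.1.** *Assume (2). There is a comparison class that has an $(a,u)$-learner, and a constant $c_0>0$, such that the following holds for all small $\epsilon$. Every algorithm using at most $c_0\epsilon^{-\beta}$ examples has, for some $D$, relative loss greater than $\epsilon$ with probability greater than $\exp(-\epsilon^{-v})$.*

*If $u=1$, the same class has an algorithm whose relative expected instantaneous loss is $O(T^{-1/a})$ for all $T$ and $D$.*

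Like the linear functions in [8], these comparators take values outside the range of the outcomes. A polynomial gap remains when that is excluded.

**THEOREM 5.2.** *Let $a\ge1$, $K\ge1$, and $\kappa=\lceil2a+3\rceil$. For all small $\epsilon$ there is a finite class of $[-1,1]$-valued functions for which $O(\epsilon^{-a})$ examples give relative expected instantaneous loss at most $3\epsilon$, while relative loss at most $K\epsilon$ with probability $1-1/e$ requires $\Omega(\epsilon^{-a-1/\kappa})$ examples.*

Both classes use the secret sharing scheme of Ito, Saito, and Nishizeki [12]. Fix integers $\kappa\ge2$ and $M$, and arrange $M^2$ *cells* in $M$ *groups* of $M$ cells. A set $A$ of cells is *sparse* if it has fewer than $\kappa$ cells in every group. A *key* $\xi$ assigns to each sparse set $A$ a function $\xi_A$ from cells to $\{-1,1\}$. For a cell $w$ define an instance and a label by
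$$x_w(\xi)=\big(M,\ w,\ (\xi_A)_{A\not\ni w}\big),\qquad y_w(\xi)=\prod_A\xi_A(w).$$
These instances are *valid* for $\xi$. Let $f_\xi(x_w(\xi))=y_w(\xi)$, and let $f_\xi$ vanish on all other instances.

Valid instances from $\kappa$ distinct cells of one group *reveal* $\xi$, because each sparse set omits one of these cells. On the other hand, the instances of a sparse set $A$ do not involve $\xi_A$. For a uniformly random key, all labels are therefore independent uniform signs given these instances.

The next lemma says that every distribution offers a learner one of two gains. It can memorize a part of the distribution, or it has a small chance of finding the key.

**LEMMA 5.1.** *For every $\kappa\ge2$ and $\gamma>0$ there is $c>0$ with the following property. Let $G$ be a set of examples whose instances are valid for $\xi$, with $D(G)\ge\gamma$. For a sample of size $t$, let $\Gamma$ be the mass of the examples in $G$ that share their instance with a sampled example from $G$. Then at least one of the following holds:*

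(i) *$\Gamma\ge c\min\{1,t/M\}$ with probability at least $1-e^{-ct}$.*

(ii) *The sample reveals $\xi$ with probability at least $c\min\{1,t^\kappa/M^{\kappa-1}\}-e^{-ct}$.*

When the cells are equally likely and the key is not revealed, almost nothing can be gained.

**LEMMA 5.2.** *Let $T$ be sufficiently large and $\lambda\ge1$. Suppose that $q=2T/M$ satisfies $q\le1/10$ and $Mq^\kappa\le\lambda/4$. Let $D_\xi$ be uniform on the examples $(x_w(\xi),y_w(\xi))$. For every algorithm using $T$ examples there is a key $\xi$ such that its hypothesis satisfies $R_{D_\xi}(h)\ge1-6\lambda/T$ with probability greater than $e^{-\lambda}$.*

We choose comparators that beat the zero prediction by only a small amount. Either gain in Lemma 5.1 then makes up the difference, while Lemma 5.2 prevents this from happening reliably. Appendix B proves both lemmas and both theorems.

## 6. CONCLUSION

Formula (1) gives the exact exponent for converting a polynomial expected loss bound, or a polynomially small chance of success, into a guarantee with high confidence. Its phases come from the number of examples that can take part in an unavoidable coincidence.

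Several cases are not settled here. We do not determine the exponent when $\delta$ is so small that (2) fails, because the repetitions of Lemma 2.2 then dominate the sample size. For comparators inside the outcome range, Theorems 4.1 and 5.2 leave a gap. Exp-concavity is used only in the final aggregation, and other bounded losses may have different exponents. We have not optimized the logarithmic factors, and our conversion is not computationally efficient.

## APPENDIX A: OMITTED CALCULATIONS FOR THEOREM 3.1

For the first two estimates, condition on the $\zeta$'s and all walks, and assume $\Omega$. The final indices are then i.i.d., and two of them coincide with probability at most $8/N$.

*The number of repeats.* A class of $n$ equal indices contributes $n-1$ repeats and contains at least $(n-1)/2$ disjoint pairs. So more than $B$ repeats give $B/2$ disjoint pairs of equal indices. For small $\epsilon$ this has probability at most
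$$\frac{(4m^2/N)^{B/2}}{(B/2)!}\le\Big(\frac{8em^2}{NB}\Big)^{B/2}\le e^{-B/2}\le\frac p{32}.$$

*The mass of the sample.* We have $\sigma\le\sum_{i=1}^m n_{b_i}/N$. The summands are independent, have mean at most $8/N$, and lie in $[0,J]$ with $J=\sqrt{8/N}$. Using $e^x\le1+2x$ on $[0,1]$ and Markov's inequality,
$$\Pr\big(\sigma>16m/N+J\ln(32/p)\big)\le p/32 .$$
Since $N\ge(m/\epsilon)\ln^3(1/\epsilon)\ge\epsilon^{-2}\ln^3(1/\epsilon)$, the threshold is $o(\epsilon)$.

*The sum $\Delta$.* Now condition only on the initial indices, on $S^\circ$, and on the random seed of $Q$. If there are at most $B$ repeats, then $S$ arises from $S^\circ$ by overwriting at most $B$ positions with other entries of $S^\circ$. So $\psi$ is one of at most $m^{2B}$ fixed functions.

For each fixed function, reveal the unseen $\zeta_b$ one at a time and then run the merges. The unseen examples are independent draws from $D'$, and walks between unseen indices use fresh fair coins. Thus $\Delta$ is a martingale sum of at most $9N$ increments, each of absolute value at most 2. By Azuma's inequality and a union bound, the third event has probability at most
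$$2m^{2B}\exp(-\epsilon^2N/288).$$
Here $\epsilon^2N\ge\epsilon m\ln^3(1/\epsilon)$, while $B\ln m=O(\epsilon m\ln^2(1/\epsilon))$ and $\epsilon m\ge1$. So the bound is at most $p/32$ for small $\epsilon$.

## APPENDIX B: PROOFS OF THE LOWER BOUNDS

### Proof of Lemma 5.1

Give each cell the mass of its examples in $G$. Suppose first that the $\kappa-1$ heaviest cells of each group together have mass at least $\gamma/2$. Those among them of mass at least $\gamma/(4\kappa M)$ have total mass at least $\gamma/4$. While $\Gamma<\gamma/8$, each draw hits a new such cell with probability at least $\gamma/8$. A Chernoff bound gives
$$\Gamma\ge\min\{\gamma/8,\ \gamma^2t/(64\kappa M)\}$$
with probability at least $1-e^{-\gamma t/64}$. This is (i).

Otherwise let $s_i$ be the mass of group $i$ without its $\kappa-1$ heaviest cells. Then $\sum_is_i\ge\gamma/2$. Let examples arrive in a Poisson process of rate 1, and split $[0,t/2]$ into $\kappa$ equal intervals. While fewer than $\kappa$ cells of group $i$ have appeared, the others have mass at least $s_i$. So the group reveals $\xi$ with probability at least $(1-e^{-s_it/(2\kappa)})^\kappa$, independently of the other groups.

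Either some $s_it\ge1$, or these probabilities are at least a constant times $(s_it)^\kappa$. Also $\sum_is_i^\kappa\ge(\gamma/2)^\kappa M^{1-\kappa}$. Hence $\xi$ is revealed with probability at least a constant times $\min\{1,t^\kappa/M^{\kappa-1}\}$. More than $t$ examples arrive with probability at most $e^{-t/6}$. This gives (ii). ∎

### Proof of Lemma 5.2

Choose $\xi$ uniformly and draw a Poisson number of examples with mean $2T$. The group counts are independent Poisson variables with mean $q$. Let $E$ be the event that all counts are below $\kappa$. Then
$$\Pr(E)\ge(1-q^\kappa)^M\ge e^{-\lambda/2}.$$

From now on condition on $E$. The counts remain independent. Each has mean at most $q$, is at least $i$ with probability at most $q^i$, and is positive with probability at least $0.9q$. So for large $T$ there are at least $T$ examples with probability at least $5/6$.

Let $h$ be the output on the first $T$ examples, and let $h=0$ if there are fewer. We may clip $h$ to $[-1,1]$, since this does not increase its loss. Then
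$$R_{D_\xi}(h)\ge1-2H,\qquad H=M^{-2}\sum_wh(x_w)y_w .$$

The set $A$ of sampled cells is sparse. Call a cell *open* if it is outside $A$ and its group has at most $\kappa-2$ cells in $A$. The expected fraction of cells that are not open is at most $q/M+q^{\kappa-1}$.

Fix the sampled cells, and let $w\ne w'$ be open. Suppose that $A'=A\cup\{w,w'\}$ is sparse. Changing the sign of $\xi_{A'}(w)$ changes $y_w$, but it does not change the sample, $x_w$, $x_{w'}$, or $y_{w'}$. So $h(x_w)y_wh(x_{w'})y_{w'}$ has mean zero. If $A'$ is not sparse, then $w$ and $w'$ lie in one group that has $\kappa-2$ cells in $A$.

The part of $H$ coming from open cells therefore has second moment at most $M^{-2}+q^{\kappa-2}/M$. Using $Mq=2T$ and $Mq^\kappa\le\lambda/4$,
$$\mathrm E|H|\le\frac qM+q^{\kappa-1}+\frac1M+\sqrt{\frac{q^{\kappa-2}}M}\le\frac\lambda{2T}.$$
Thus $H\le3\lambda/T$ with probability at least $5/6$.

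Unconditionally, with probability at least $\frac23e^{-\lambda/2}>e^{-\lambda}$ there are at least $T$ examples and the loss is at least $1-6\lambda/T$. The examples are an initial segment of an infinite i.i.d. sequence, so the same lower bound holds for an ordinary sample of size $T$. Some key attains the average. ∎

### Proof of Theorem 5.1

*The class.* Let $\kappa=k$ if the first term of (1) attains the maximum, and $\kappa=k-1$ otherwise. Put
$$\nu=\min\Big\{a+1,\ \frac{\kappa a+u}{\kappa-1}\Big\}.$$
The second entry attains the minimum exactly when $\kappa\ge a+u+1$. Hence in both cases $\kappa\beta=v+(\kappa-1)\nu$.

Let $\theta_0\le1/64$ be a small constant. For every $\theta=2^{-n}\le\theta_0$, use the construction of Section 5 with $M=\lceil\theta^{-\nu}\rceil$. The instance space is the union over all $\theta$. For each key, the class contains the function $c_\xi$ that equals $(2-\theta)f_\xi$ on valid instances and 3 elsewhere.

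*Hardness.* Choose $\theta\in[2\epsilon,4\epsilon)$, $T=\lfloor c_0\epsilon^{-\beta}\rfloor$, and $\lambda=\epsilon^{-v}$. Since $v<1\le\nu$, we have $\beta<\nu$ and $q\to0$. The identity for $\kappa\beta$ gives $Mq^\kappa\le\lambda/4$ if $c_0$ is small. Also $\lambda/T=o(\epsilon)$, because $\beta-v>1$.

By Lemma 5.2, the algorithm has loss at least $1-o(\epsilon)$ with probability greater than $e^{-\lambda}$. But $R_{D_\xi}(c_\xi)=(1-\theta)^2\le1-2\epsilon$.

*The learner.* Take $2t$ examples. Let $h_0(x)$ be the label of the first occurrence of $x$ among the first $t$ examples, and 0 if there is none. Put $h_1=h_0/8$.

The first $t$ examples reveal at most $t^\kappa$ keys. Accept such a key $\xi'$ if $f_{\xi'}(x)\ne y$ on at most $t/16$ of the last $t$ examples. Let $h_2=f_{\xi'}$ for an accepted key, and $h_2=0$ if there is none. The learner outputs $h_1$ or $h_2$ with equal probability.

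Fix $D$ and a comparator $c_\xi$ with parameter $\theta$. Let $G$ be the set of examples with $y=f_\xi(x)$, and let $d=1-D(G)$. Outside $G$ the loss of $c_\xi$ is at least 4, so
$$R_D(c_\xi)\ge1-2\theta+3d.\tag{7}$$

Let $Y$ be $d$ plus the mass of those examples in $G$ whose instance first occurs, among the first $t$ examples, with the wrong label. Summing over instances gives $\mathrm EY\le2d$. The sign of $h_1$ is correct on mass at least $\Gamma-Y$ and wrong on mass at most $Y$. A correct sign lowers the loss from 1 by at least $1/8$, and a wrong sign raises it by at most $3/8$. Therefore
$$R_D(h_1)-R_D(c_\xi)\le2\theta-\Gamma/8+Y/2-3d.\tag{8}$$

By Hoeffding's inequality, except with probability $\eta_t=t^\kappa e^{-t/128}$, every accepted key errs with probability at most $1/8$ and so has loss at most $1/2$. If $d\le1/32$ and $\xi$ is revealed, Markov's inequality shows that $\xi$ is accepted with probability at least $1/2$.

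*The success probability.* Let $t=\lceil C\epsilon^{-a}\rceil$ for a large constant $C$, and choose $c_\xi$ of relative loss at most $\epsilon/2$. With probability at least $1/2$ we have $Y\le4d$, and then (8) is at most $2\theta-\Gamma/8-d$. This is at most $\epsilon/2$ if $\theta\le\epsilon/4$ or $d>1/32$.

In the remaining case apply Lemma 5.1 with $\gamma=1/2$. The definition of $\nu$ gives
$$t/M\ge C4^{-a}\theta/2,\qquad t^\kappa/M^{\kappa-1}=\Omega(\epsilon^u).$$
In case (i), for small $\theta_0$ and large $C$ we have $\Gamma\ge16\theta$ except with probability $e^{-ct}$. So $h_1$ succeeds with constant probability. In case (ii), $R_D(h_2)\le1/2\le R_D(c_\xi)$ with probability $\Omega(\epsilon^u)$. Thus we have an $(a,u)$-learner.

*The expected loss.* Let $u=1$ and let $t$ be arbitrary. By (7) and (8), the expected loss of the learner minus $R_D(c_\xi)$ is at most
$$2\theta-2d-\tfrac1{16}\mathrm E\Gamma-\tfrac14\Pr(\text{a key is accepted})+2\eta_t .$$
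If $d>1/32$, this is at most $2\eta_t$. If $t<C\theta^{-a}$, it is $O(t^{-1/a})$.

Otherwise both $t/M$ and $t^\kappa/M^{\kappa-1}$ are at least $C\theta/2^{\kappa-1}$. For large $C$ and small $\theta_0$, Lemma 5.1 shows that the negative terms cancel $2\theta$ up to $O(e^{-ct})$. So the bound is $O(t^{-1/a})$, uniformly in $D$ and in the comparator. ∎

### Proof of Theorem 5.2

Put $\theta=K\epsilon$, $\gamma=1/K$, $\nu=(\kappa a+1)/(\kappa-1)$, and $M=\lceil\epsilon^{-\nu}\rceil$. The choice of $\kappa$ gives $\nu\le a+1/2$. The class consists of the functions $\theta f_\xi$.

Lemma 5.2 applies with $\lambda=1$ and $T=\lfloor c_0\epsilon^{-a-1/\kappa}\rfloor$. Since $R_{D_\xi}(\theta f_\xi)=(1-\theta)^2$ and $1/T=o(\epsilon)$, this proves the lower bound.

For the learner take $2t$ examples, with $t=\lceil C\epsilon^{-a}\rceil$, and define $h_0$ as before. Put $h_1=\sqrt\epsilon\,h_0$. Accept a revealed key $\xi'$ if the average of $yf_{\xi'}(x)$ on the last $t$ examples is at least $\gamma/2$. Let $h_2=(\gamma/4)f_{\xi'}$ for an accepted key, and $h_2=0$ otherwise. Output $h_1$ or $h_2$ with equal probability.

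Write $\bar y(x)=\mathrm E(y\mid x)$. Then
$$\mathrm ER_D(h_1)\le1+\epsilon-2\sqrt\epsilon\sum_xD(x)\,\bar y(x)^2\Pr(x\text{ is among the first }t\text{ instances}).$$
Except with probability $t^\kappa e^{-t\gamma^2/32}=o(\epsilon)$, every accepted key satisfies $\mathrm E\,yf_{\xi'}(x)\ge\gamma/4$. Hence
$$\mathrm ER_D(h_2)\le1-\frac{\gamma^2}{16}\Pr(\text{a key is accepted})+o(\epsilon).$$

If $\mathrm E\,yf_\xi(x)\le\gamma$ for all keys, then every comparator has loss at least $1-2\epsilon$. The relative expected loss is then at most $3\epsilon$.

Otherwise fix a key with $\mathrm E\,yf_\xi(x)>\gamma$. If revealed, it is accepted with probability at least $1/2$. Let $G$ consist of the examples with a valid instance and $|\bar y(x)|\ge\gamma/2$. Then $D(G)\ge\gamma/2$, and the sum over $x$ above is at least $\gamma^2\mathrm E\Gamma/4$.

We have $t/M\ge C\sqrt\epsilon/2$ and $t^\kappa/M^{\kappa-1}\ge C\epsilon/2^{\kappa-1}$. If $C$ is large enough in terms of $K$ and $a$, Lemma 5.1 shows that one of the two subtracted terms is at least $4\theta$. Every comparator has loss at least $1-2\theta$, so the relative expected loss is again at most $3\epsilon$. ∎

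## REFERENCES

1. I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy, Optimal PAC bounds without uniform convergence, *in* "Proceedings of FOCS," 2023.
2. R. Alweiss, S. Lovett, K. Wu, and J. Zhang, Improved bounds for the sunflower lemma, *Ann. of Math.* **194** (2021).
3. J. Asilis, S. Devic, S. Dughmi, V. Sharan, and S.-H. Teng, Regularization and optimal multiclass learning, *in* "Proceedings of COLT," 2024.
4. J.-Y. Audibert, Progressive mixture rules are deviation suboptimal, *in* "Advances in Neural Information Processing Systems 20," 2007.
5. M. Campos and W. Samotij, Towards an optimal hypergraph container lemma, preprint, 2024.
6. P. Donnelly and T. G. Kurtz, A countable representation of the Fleming–Viot measure-valued diffusion, *Ann. Probab.* **24** (1996).
7. S. Dughmi, Y. H. Kalayci, and G. York, Is transductive learning equivalent to PAC learning?, arXiv:2405.05190.
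8. J. Forster and M. K. Warmuth, Relative expected instantaneous loss bounds, *J. Comput. System Sci.* **64** (2002), 76–102.
9. D. Haussler, M. Kearns, N. Littlestone, and M. K. Warmuth, Equivalence of models for polynomial learnability, *Inform. and Comput.* **95** (1991).
10. D. Haussler, N. Littlestone, and M. K. Warmuth, Predicting $\{0,1\}$-functions on randomly drawn points, *Inform. and Comput.* **115** (1994).
11. D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi, High-probability risk bounds via sequential predictors, arXiv:2308.07588.
12. M. Ito, A. Saito, and T. Nishizeki, Secret sharing scheme realizing general access structure, *in* "Proceedings of IEEE Globecom," 1987.
13. N. A. Mehta, Fast rates with high probability in exp-concave statistical learning, *in* "Proceedings of AISTATS," 2017.
14. T. S. Motzkin and E. G. Straus, Maxima for graphs and a new proof of a theorem of Turán, *Canad. J. Math.* **17** (1965).
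15. J. Mourtada and S. Gaïffas, An improper estimator with optimal excess risk in misspecified density estimation and logistic regression, *J. Mach. Learn. Res.* **23** (2022).
16. J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy, Distribution-free robust linear regression, *Math. Stat. Learn.* **4** (2021), 253–292.
17. J. Park and H. T. Pham, A proof of the Kahn–Kalai conjecture, *J. Amer. Math. Soc.* **37** (2024).
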